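\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\{0,1\}}
\newcommand{\Sthr}{S_{\mathrm{thr}}}
\newcommand{\Ssto}{S_{\mathrm{sto}}}
\newcommand{\ip}{\mathrm{ip}}

\title{The Streaming Cost of Simulating Spiking Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spiking neural network can reuse its random synaptic weights for free, whereas a streaming algorithm must store every random bit that it wants to see twice. Hitron, Musco and Parter showed that a polynomial-size, polynomial-time network with $k$ non-input neurons, reading $m$ items from a universe of size $n$, can nevertheless be simulated in $O(k+\log(nm))$ bits. We determine how far this bound can be improved, for networks with one input neuron per item and for non-uniform simulations with constant error.

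Let $n\ge 7$ and $m\ge k$, with $k$ at least a large constant. For threshold gates with random weights, the worst-case cost is $\Theta(k+\min\{\log m+\log\log n,\ k^2(k+n)\})$ bits. In particular, a constant number of non-input neurons can cost $(1-o(1))\log m$ bits. With stochastic neurons, the term $k^2(k+n)$ becomes $2^{\Theta(k)}n\log\log m$.

We then show that the $\log m$ term is needed even when the answer depends only on the frequency vector, provided that a promise on this vector may be imposed at every prefix of the stream. We give such an insertion-only problem on $O(\log^4 m)$ items. It is solved by $O(\log\log m)$ neurons, but every randomized streaming algorithm for it needs $\Omega(\log m)$ bits.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how much working memory a neural network saves by having \emph{random synapses}. The weights of a network are drawn once and act on every item of its input stream, yet they do not count toward its size. To transfer a streaming lower bound to neural networks, one has to account for this free resource.

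\paragraph{The spiking neural network (SNN) model} \cite{HMP20}. A network has $n$ input neurons, one per item, and $k$ other neurons. In each round, every non-input neuron decides whether to fire from a weighted sum of the spikes of the previous round. The decision is made by a threshold or, for a \emph{stochastic} neuron, by a biased coin. The space of the network is $k$.

\paragraph{The streaming model.} An algorithm reads at most $m$ items of $[n]$ in a single pass. It may toss new coins at any time, and its space is the number of bits that it carries from one item to the next. If it can also reread a long random string for free, it is called a \emph{random-oracle} algorithm. A network with random weights is a special kind of random-oracle algorithm.

\paragraph{The cost of a simulation.} Hitron, Musco and Parter \cite[Theorem 9]{HMP20} simulate any network in $O(k+\log(nm))$ bits, assuming that $k$ and the time per item are polynomial in $n$. They use a non-explicit pseudorandom generator. Newman's sampling argument \cite{New91} gives the sharper bound $O(k+\log m+\log\log n)$, and it applies to all random-oracle algorithms (see \cite[Section 1.1]{CS24}).

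The familiar costs of storing randomness are $\Omega(\log n)$ and $\Omega(\log\log m)$, as in the classical bounds for distinct elements and approximate counting \cite{AMS99}. Chakrabarti and Stoeckl \cite{CS24} show that a random oracle can save much more, but only against an adversary who chooses items in response to the algorithm's outputs. For streams fixed in advance, these results leave an exponential gap in the dependence on $m$.

\begin{question}\label{q:cost}
As a function of $k$, $n$ and $m$, how many bits does it take to simulate a network?
\end{question}

The data-stream problems of \cite{HMP20} are relations on the frequency vector. There are about $n^m$ streams but at most $(m+1)^n$ frequency vectors. If Newman's union bound could be taken over the latter, the overhead would fall to $O(\log n+\log\log m)$.

\begin{question}\label{q:freq}
Can the $\log m$ term be reduced when the correct answer depends only on the frequency vector?
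\end{question}

\subsection{Our Results}

An algorithm \emph{simulates} a network if, on every stream of length at most $m$, their outputs are within total variation distance $1/10$. As in \cite{HMP20}, the algorithm may be non-uniform. Let $\Sthr(k,n,m)$ be the worst-case space needed to simulate a network with random weights and at most $k$ non-input neurons, all of them threshold gates. Let $\Ssto(k,n,m)$ be the same quantity when stochastic neurons are allowed. Throughout, $k_0$ is a large absolute constant.

\subsubsection{Network Size Determines When the Stream Length Matters}

\paragraph{Threshold gates.} All the networks constructed in \cite{HMP20} consist of threshold gates. For this class we answer Question \ref{q:cost} up to a constant factor.

\begin{theorem}[Threshold Gates]\label{thm:thr}
For all $n\ge7$ and $m\ge k\ge k_0$,
\[
\Sthr(k,n,m)=\Theta\big(k+\min\{\log m+\log\log n,\ k^2(k+n)\}\big).
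\]
Moreover, $\Sthr(k_0,\lceil\log m\rceil,m)=(1\pm o(1))\log m$.
\end{theorem}

Thus the $\log m$ term of \cite{HMP20} cannot be replaced by $o(\log m)$, even at the price of a polynomial in $k$ and $\log n$. For fixed $k$ and $n$, however, the cost stops growing with $m$ once it reaches $\Theta(k^2(k+n))$.

\paragraph{Stochastic neurons.} A stochastic neuron reveals more digits of a weight the longer it is observed. The cost then keeps growing with $m$, and it reaches $\log m$ for much smaller networks.

\begin{theorem}[Stochastic Neurons]\label{thm:sto}
There is a constant $c>0$ such that for all $n\ge7$ and $m\ge k\ge k_0$,
\begin{align*}
\Ssto(k,n,m)&=O\big(k+\min\{\log m+\log\log n,\ 8^k\, n\log\log m\}\big),\\
\Ssto(k,n,m)&=\Omega\big(k+\min\{\log m+\log\log n,\ 2^{ck}\, n\log\log m\}\big).
\end{align*}
\end{theorem}

For constant $k$ and $n$, the cost is $\Theta(\log\log m)$. Over a constant universe, forcing a cost of $\Omega(\log m)$ takes $\Theta(\log^{1/3}m)$ threshold gates, but only $\Theta(\log\log m)$ neurons if they may be stochastic. The upper bounds in both theorems allow any number of rounds per item. The lower bounds use a constant number.

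\subsubsection{Frequency Problems Can Require the Full Overhead}

The hard networks above are sensitive to an enormous amount of information about the order of the items. Our last result shows that a hard problem need not be.

A \emph{frequency problem} is a relation $P\subseteq\mathbb Z^n\times\mathbb Z$ between frequency vectors and answers. The networks of \cite{HMP20} present an answer after every item. Accordingly, we call a stream \emph{admissible} if the frequency vector of each of its prefixes has an answer in $P$, and we require correctness only on admissible streams.

\begin{theorem}[Frequency Problems]\label{thm:freq}
For every sufficiently large $m$ there is a frequency problem with one-bit answers and $n=O(\log^4m)$ such that, on admissible insertion-only streams of length at most $m$:
\begin{enumerate}
\item A network of $O(\log\log m)$ threshold gates with random weights, using $O(1)$ rounds per item, gets all its answers right with probability at least $1-1/m$.
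\item Every randomized streaming algorithm whose final answer is right with probability at least $2/3$ uses at least $(\log m)/16$ bits.
\item A deterministic streaming algorithm solves the problem in $O(\log m)$ bits.
\end{enumerate}
\end{theorem}

In terms of the universe size, the gap is $O(\log n)$ neurons against $\Omega(n^{1/4})$ bits. Ordinary randomness saves only a constant factor on this problem. To our knowledge, no frequency problem was previously known on which, for streams fixed in advance, removing a random oracle costs more than every polynomial in the space, $\log n$ and $\log\log m$.

The proof relies on the promise holding at every prefix. Conditions on intermediate frequency vectors are familiar from strict turnstile and box-constrained streams \cite{KP20}, but ours is designed for the separation. We leave Question \ref{q:freq} open for insertion-only problems whose promise concerns only the final vector.

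\subsection{Preliminaries}

\paragraph{Networks.} The weights and biases are drawn once from a joint distribution. The outgoing weights of each neuron are all non-negative or all non-positive. Non-input neurons are silent in round $0$. The potential $p$ of a neuron is the total weight from neurons that fired in the previous round, minus its bias. A threshold gate fires iff $p\ge0$, and a stochastic neuron fires independently with probability $1/(1+e^{-p})$.

Item $a$ is presented by firing only the input neuron $x_a$ for $T$ rounds, where $T$ is the \emph{persistence time}. The next item follows immediately. Once the weights are fixed, each item thus acts on the $2^k$ firing patterns by a stochastic matrix.

\paragraph{Streaming algorithms.} An $s$-bit algorithm has at most $2^s$ states, a random initial state, a stochastic transition matrix for each item, and a randomized output map. Our lower bounds hold even if the matrices and the output map may depend on the position in the stream. Logarithms are to base $2$.

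\subsection{Basic Tools}\label{sec:tools}

\paragraph{Sampling and packing.} We begin with two standard arguments, due to Newman \cite{New91} and Rabin \cite{Rab63} respectively.

\begin{fact}\label{fc:newman}
Every network can be simulated in $\log m+\log\log n+O(k)$ bits.
\end{fact}
\begin{proof}
There are at most $2n^m$ streams and $2^{2^k}$ events on the output. By Hoeffding's inequality and a union bound, some list of $O(m\log n+2^k)$ weight assignments approximates the probability of every event on every stream to within $1/10$. Store a random index into this list, together with the firing pattern.
\end{proof}

\begin{fact}\label{fc:pack}
A family of distributions on $q$ points, pairwise at total variation distance at least $1/10$, has at most $11^q$ members.
\end{fact}
\begin{proof}
The open $\ell_1$ balls of radius $1/10$ around them are disjoint and lie in a ball of radius $11/10$ in $\mathbb R^q$. Compare volumes.
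\end{proof}

\paragraph{From circuits to networks.} We describe each network by the update it performs on an initially zero register.

\begin{lemma}\label{lem:compile}
Suppose that the new register is computed from the old one and from $x_1,\dots,x_n$ by a constant-depth circuit of $g$ threshold or stochastic gates, and that the weights leaving the $x_a$ are non-negative. Then a network with $O(g)$ non-input neurons and constant persistence time maintains the register. It has stochastic neurons only if the circuit does.
\end{lemma}
\begin{proof}
Pass the output of each stochastic gate through an identity gate. Add $O(g)$ more identity gates to obtain layers $1,\dots,T$, where layer $T$ is the new register and each layer reads only the preceding layer and the $x_a$. Let layer $1$ read the old register from layer $T$, and use persistence time $T$. By induction, in round $jT+i$ layer $i$ holds its value for item $j+1$.

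To satisfy the sign rule, replace each threshold gate by two copies with the same incoming weights and bias. One carries its positive outgoing edges and the other its negative ones.
\end{proof}

\paragraph{The jump machine.} A small network cannot hold a long program, so we let the stream supply one. The \emph{jump machine} has an $h$-bit instruction register, which includes a label field. It also has a register $J$ holding a label, and an output bit. Labels are nonzero. The machine is \emph{awake} if $J=0$, and otherwise it is \emph{waiting for} $J$. Its $n\ge7$ items act as follows.
\begin{itemize}
\item \texttt{0} and \texttt{1} shift a bit into the instruction register.
\item \texttt{flip} toggles the output bit if the machine is awake.
\item \texttt{land} sets $J=0$ if $J$ equals the label field.
\item \texttt{goto} copies the label field to $J$ if the machine is awake.
\item The \emph{probes}, numbered $0,\dots,n-6$, each evaluate a bit that may depend on the weights. They act as \texttt{goto} if this bit is $1$, and otherwise do nothing.
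\end{itemize}
Apart from the probe bits, which we specify later, the update is a constant-depth circuit of $O(h)$ gates. An \emph{instruction} consists of $h$ items that load the register and one item that acts.

We next define \emph{tests}, which return a bit. A level-$0$ test evaluates one probe. A level-$i$ test is a layered branching program of width at most $3$. Each of its nodes runs a test of lower level and, according to the result, moves to a node of the next layer or returns a bit.

\begin{lemma}\label{lem:tests}
A level-$i$ test can be written as a sequence of instructions with two exit labels and at most $6i$ other labels. A machine that enters it awake leaves it waiting for the exit label of the result. At level $0$ there are two instructions. A test with $\nu$ nodes is at most $2\nu$ times as long as its longest subtest.
\end{lemma}
\begin{proof}
At level $0$, use the probe with one exit label, followed by \texttt{goto} with the other.

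At level $i$, label a node by $i$, the parity of its layer, and its index in the layer. Start with a \texttt{goto} to the first node. Then list the nodes layer by layer. For each node write a \texttt{land} with its label, followed by the code of its subtest. The exits of the subtest are the labels of the node's successors, or the exits of the whole test where it returns.

Between a jump and its target, every \texttt{land} has a lower level, a different parity or a different index. No \texttt{land} in the code carries one of its exit labels. Hence the machine wakes exactly at the nodes visited by the program. If each subtest has at most $I$ instructions, where $I\ge2$, the total is at most $1+\nu(1+I)\le2\nu I$.
\end{proof}

\paragraph{Testable weights must be paid for.} The next lemma applies the classical private-coin lower bound for equality \cite{Yao79} to strings of length $2^\ell$.

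\begin{lemma}\label{lem:finger}
Suppose that the weights of a jump machine determine a uniform string $r\in\B^\ell$. Suppose that for each $u\in\B^\ell$ some test decides whether $r=u$, with error at most $2^{-\ell}/100$ for every value of the weights. Suppose also that this test and three more instructions fit in $m/2^{\ell+1}$ items. Then every simulation of the machine uses at least $\ell-7$ bits.
\end{lemma}
\begin{proof}
Follow the test for $u$ by a \texttt{land} for its positive exit, a \texttt{flip}, and a \texttt{land} for its negative exit. This word toggles the output iff the test accepts, and it leaves the machine awake.

For $X\subseteq\B^\ell$, let $\sigma_X$ be the concatenation of the words for all $u\in X$, padded with \texttt{0} to length $\lfloor m/2\rfloor$. On $\sigma_Y\sigma_X$ the machine outputs $1$ with probability $|X\triangle Y|/2^\ell\pm0.02$.

By Hoeffding's inequality, a greedy choice yields at least $\exp(2^\ell/50)$ sets with pairwise symmetric differences of size at least $0.4\cdot2^\ell$. For two of these sets $X\neq Y$, a simulation outputs $1$ with probability at most $0.12$ on $\sigma_X\sigma_X$, and at least $0.28$ on $\sigma_Y\sigma_X$. Its state distributions after $\sigma_X$ and $\sigma_Y$ are therefore at distance at least $0.16$. Fact \ref{fc:pack} gives $11^{2^s}\ge\exp(2^\ell/50)$, so $s\ge\ell-7$.
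\end{proof}

\section{Networks of Threshold Gates}\label{sec:thr}

In this section we prove Theorem \ref{thm:thr}.

\paragraph{Upper bound.} In view of Fact \ref{fc:newman}, it suffices to give a simulation in $O(k^2(k+n))$ bits. We count networks, in the manner of Alon, Dewdney and Ott \cite{ADO91}.

Each neuron computes a threshold function on a fixed set of $n2^k$ points in $\mathbb R^{k+n}$. Halfspaces there have VC dimension $D=k+n+1$. By the Sauer--Shelah lemma, the number of such functions is at most $(en2^k/D)^D\le(e2^k)^D$. The whole network therefore has one of $2^{O(k^2(k+n))}$ transition tables. The algorithm draws a table from the induced distribution, and stores its name and the firing pattern. This simulation is exact on streams of any length.

\paragraph{Network description.} For the lower bound we build a jump machine that can test a matching number of random bits. Let $\kappa=\min\{\lfloor k/C\rfloor,\lfloor\log m\rfloor\}$ for a large constant $C$.

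The instruction register has a label field of constant length, a row field $\alpha\in\B^\kappa$, a column field $\gamma\in\B^\kappa$, and a $\kappa$-bit integer $v$. For each $j\in[\kappa]$ there is a threshold gate that fires iff
\[
\sum_{i=1}^{\kappa}W_{ij}\alpha_i+\sum_{a=1}^{n-6}V_{aj}x_a\ \ge\ v,
\]
where $x_a$ is the input neuron of probe $a$. The bit of every probe is the OR of these gates over all $j$ with $\gamma_j=1$. By Lemma \ref{lem:compile}, the machine has $O(\kappa)\le k$ non-input neurons.

The $\kappa(\kappa+n-6)$ weights $W_{ij},V_{aj}$ are $\kappa$-bit non-negative integers. Put
\[
\ell=\min\{\kappa^2(\kappa+n-6),\ \lfloor\log m-3\log\log m\rfloor\}.
\]
Fill $\ell$ fixed bit positions of these weights with a uniform string $r$, and set all their other bits to zero.

\paragraph{Lower bound.} Let $\gamma$ select column $j$. If $\alpha$ selects row $i$, then probe $0$ decides whether $W_{ij}\ge v$. If $\alpha=0$, then probe $a\geq 1$ decides whether $V_{aj}\ge v$. At most two comparisons check that a weight has a given value. Hence a level-$1$ test with at most $2\ell$ nodes decides whether $r=u$, without error.

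This takes $O(\ell\kappa)=O(\log^2m)$ items, while $m/2^{\ell+1}\ge\frac12\log^3m$. By Lemma \ref{lem:finger},
\begin{equation}\label{eq:thr}
\Sthr(k,n,m)\ge\ell-7,\qquad\text{where }\ell=\Omega\big(\min\{\log m,\ k^2(k+n)\}\big).
\end{equation}
Two simpler networks account for the remaining terms.

\begin{claim}\label{clm:easy}
$\Sthr(k,n,m)=\Omega(k+\log\log n)$.
\end{claim}
\begin{proof}
Take a shift register of $\lfloor k/C\rfloor$ bits whose output is its oldest bit. After a string is loaded, any of its bits can be retrieved by further shifts, using at most $k\le m$ items in total. A simulation thus gives a one-way protocol with error $1/10$ for the Index problem. Such a protocol needs a linear number of bits \cite{KNR99}, which gives $\Omega(k)$.

Next, give each item an independent uniform weight in $\B$, and maintain the parity of the weights of the items seen. The output is $1$ with probability $0$ on the stream $(a,a)$, and with probability $1/2$ on $(b,a)$ for $b\ne a$. Fact \ref{fc:pack}, applied after the first item, gives $11^{2^s}\ge n$.
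\end{proof}

Claim \ref{clm:easy} and \eqref{eq:thr} give the lower bound in Theorem \ref{thm:thr}. When $k=k_0$ and $n=\lceil\log m\rceil$, we have $\ell=(1-o(1))\log m$. Together with Fact \ref{fc:newman}, this proves the last statement of the theorem.

\section{Networks with Stochastic Neurons}\label{sec:sto}

Both halves of Theorem \ref{thm:sto} come from the \emph{coin problem}, which asks how precisely a machine with few states can sense the bias of a coin \cite{BV10,Ste13,BGZ21}.

\subsection{Rounding the Transition Probabilities}

\paragraph{The challenge and our approach.} A stochastic network has infinitely many possible transition tables. If we round them and add up the errors over $m$ steps, we need about $\log m$ digits per entry. We show that far fewer digits suffice, by viewing the rounding as a small bias in a sequence of coins. We use the following theorem of Chattopadhyay, Hatami, Reingold and Tal.

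\begin{fact}[\cite{CHRT18}]\label{fc:fourier}
There is a constant $C_0$ such that, if $f:\{\pm1\}^m\to\B$ is computed by an oblivious read-once branching program of width $w$, then $\sum_{|A|=i}|\widehat f(A)|\le(C_0\log m)^{wi}$ for every $i\ge1$.
\end{fact}

\begin{lemma}\label{lem:round}
$\Ssto(k,n,m)=O(8^k\,n\log\log m)$.
\end{lemma}
\begin{proof}
Put $w=2^k$, $\eta=1/(100m)$ and $\epsilon=(C_0\log m)^{-w}/100$. Fix the weights. Modify the matrix of each item so that with probability $\eta$ it moves to a uniform firing pattern. This changes the output distribution by at most $1/100$. Call the modified matrices $P_a$. Their entries lie in $[\eta/w,1]$.

The \emph{type} of such a matrix is the array of the numbers $\lfloor\log_{1+\epsilon}P_a(i,j)\rfloor$. It can be written in $O(w^3\log\log m)$ bits. Fix in advance one stochastic matrix of each possible type. The algorithm draws the weights and stores only the types of the $n$ matrices $P_a$. It then updates a firing pattern using the corresponding fixed matrices $P'_a$.

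We have $|P'_a-P_a|\le\epsilon P_a$ entrywise. So for $D_a=(P'_a-P_a)/\epsilon$, both $P_a+D_a$ and $P_a-D_a$ are stochastic. Fix a stream $a_1,a_2,\dots$ and an event on the output. For $\xi\in[-1,1]^m$, let $f(\xi)$ be the probability of the event when step $t$ uses the matrix $P_{a_t}+\xi_tD_{a_t}$.

The function $f$ is multilinear. On $\{\pm1\}^m$ it is a convex combination of width-$w$ oblivious read-once branching programs, as one sees by sampling all possible transitions in advance. By Fact \ref{fc:fourier},
\[
|f(\epsilon,\dots,\epsilon)-f(0,\dots,0)|\le\sum_{i\ge1}\epsilon^i(C_0\log m)^{wi}\le\frac1{99}.
\]
These two values of $f$ are the probabilities of the event under the $P'_a$ and under the $P_a$. The total error is therefore below $1/10$.
\end{proof}

Lemma \ref{lem:round} and Fact \ref{fc:newman} give the upper bound in Theorem \ref{thm:sto}.

\subsection{Reading Many Digits of a Weight}

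\paragraph{Network description.} Let $d\ge1$ be an integer, let $\lambda\ge8$ be a power of two, and put $b=d\log(\lambda/4)$. For some $n'\le n-6$, draw independent uniform integers $r_1,\dots,r_{n'}\in\{0,\dots,2^b-1\}$. Together they form a string $r$ of $\ell=n'b$ bits.

We use a jump machine whose probe bit is a single stochastic neuron. It fires with probability $1/2$ on probe $0$, and with probability $p_a=(r_a+\frac12)2^{-b}$ on probe $a\in[n']$. Non-negative input weights achieve this if the neuron's bias is $b+1$.

The instruction register holds only a label, and our tests will have level at most $d+3$. The machine therefore has $O(\log(d+1))$ non-input neurons. Fix $c>0$ so that this number is at most $k$ whenever $d\le4^{ck}$.

\paragraph{(1) A weak comparison.} Define the \emph{advantage} of a test as $\Pr[1]-\Pr[0]$, for fixed weights. Let $v\in\{1,\dots,2^b-1\}$ and $t=v2^{-b}$. Toss a fair coin. On heads, return the bit of probe $a$. On tails, return a bit of mean $1-t$. To produce that bit, toss up to $b$ more coins. If the first head occurs at toss $i$, return the $i$th binary digit of $1-t$, and if there is no head, return $0$.

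This is a level-$1$ test with $b+2$ nodes and advantage $p_a-t$. The advantage has magnitude at least $2^{-b-1}$, and it is positive iff $r_a\ge v$.

\paragraph{(2) Amplification.} We wait for a run of equal outcomes, an idea from finite-memory hypothesis testing \cite{HC70}, and we iterate this step as in Valiant's amplification \cite{Val84}.

A \emph{$(\lambda,R)$-race} on a test makes up to $R$ trials. Each trial picks a uniform target bit. If $\lambda$ runs of the test all give the target, the trial succeeds and the race returns the target. If no trial succeeds, the race returns a fair bit. Within a trial we need only remember the target, or that the trial has failed. So the race is a branching program of width $3$ with at most $5\lambda R$ nodes.

Suppose that the test returns $1$ with probability $p$ and has advantage $\beta=2p-1$. A trial succeeds with probability $(p^\lambda+(1-p)^\lambda)/2\ge2^{-\lambda}$. Given that some trial succeeds, the race has advantage
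\[
\frac{p^\lambda-(1-p)^\lambda}{p^\lambda+(1-p)^\lambda}=\tanh(\lambda\operatorname{artanh}\beta).
\]
For $R=2^\lambda$, some trial succeeds with probability above $1/2$. The advantage of the race then has the sign of $\beta$, and its magnitude is at least
\[
\tfrac12\tanh(\lambda|\beta|)\ge\tfrac14\min\{\lambda|\beta|,1\}.
\]
Since $(\lambda/4)^d=2^b$, nesting $d$ such races on the weak comparison raises the magnitude to at least $1/4$.

\paragraph{(3) Error reduction.} Add one $(\lambda',4^{\lambda'})$-race with $\lambda'=3\ell+15$. Its subtest gives the wrong answer at odds at most $3/5$. Hence it decides whether $r_a\ge v$ with error at most
\[
(3/5)^{\lambda'}+\exp(-2^{\lambda'})\le4^{-\ell}/1000.
\]
At most $2\ell$ such comparisons decide whether $r=u$, with total error below $2^{-\ell}/100$.

\paragraph{Lower bound.} By Lemma \ref{lem:tests}, the test for $r=u$ takes $2^{O(\lambda d+\ell)}$ items. Let $M=c_1\log m$ for a small constant $c_1>0$. Then Lemma \ref{lem:finger} applies whenever $\lambda d\le M$ and $\ell\le M$. We choose the parameters in two cases.
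\begin{itemize}
\item If $2^{ck}\le\sqrt M$, let $d=\lfloor2^{ck}\rfloor$ and let $\lambda$ be the largest power of two not exceeding $\sqrt M$. Then $b=\Omega(2^{ck}\log\log m)$.
\item Otherwise, let $\lambda=8$ and $d=\lfloor M/8\rfloor$. Then $b=\Omega(\log m)$.
\end{itemize}
In both cases $d\le4^{ck}$ and $b\le\lambda d\le M$. Taking $n'=\min\{n-6,\lfloor M/b\rfloor\}$, we get
\[
\Ssto(k,n,m)\ge\ell-7,\qquad\text{where }\ell=\Omega\big(\min\{\log m,\ 2^{ck}n\log\log m\}\big).
\]
Since $\Ssto\ge\Sthr$, Claim \ref{clm:easy} completes the proof of Theorem \ref{thm:sto}.

\section{A Hard Frequency Problem}\label{sec:freq}

We now prove Theorem \ref{thm:freq}.

\paragraph{The challenge and our approach.} Lemma \ref{lem:finger} obtains $\Omega(\log m)$ from $\exp(m^{\Omega(1)})$ prefixes that must be told apart. A frequency problem has at most $(m+1)^n$ such prefixes, so the same argument yields only $O(\log n+\log\log m)$. A fixed hard distribution on streams cannot work either, because some fixed choice of the network's weights succeeds on it.

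We instead make the algorithm lose track of one bit slowly. The stream consists of phases, and each phase contains a \emph{hint} that tells whether the bit flips. The network misreads a hint with probability far below $1/m$. In contrast, from any state of an $s$-bit algorithm, two opposite hints are confused with probability at least $2^{-O(s)}$. To make the bit a function of the frequency vector, we also write it into the stream. We encode it as an inner product, which small-space algorithms cannot read \cite{BNS92}.

\subsection{The Problem}

Set
\[
\ell=4\lceil\log m\rceil,\qquad G=64\ell^2,\qquad N=32\ell G,\qquad K=11\ell.
\]
A \emph{hint} is a pair $x,y\in\B^N$ such that either $x=y$, or $x$ and $y$ agree in at most $G$ positions. Its value $g(x,y)$ is $0$ in the first case and $1$ in the second. A \emph{record} is a string $\rho=uv$ with $u,v\in\B^\ell$. Its value is $\ip(\rho)=\langle u,v\rangle\bmod2$.

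Let $\rho_0$ be the all-zero record. A \emph{legal string} is a sequence of phases $j=1,2,\dots$ of the form
\begin{equation}\label{eq:phase}
x_j^K\quad y_j^K\quad \rho_j\quad \rho_{j-1}\quad y_j^K\quad x_j^K,
\qquad\text{where }\ \ip(\rho_j)=\ip(\rho_{j-1})\oplus g(x_j,y_j).
\end{equation}
Here $(x_j,y_j)$ is a hint, and $x^K$ denotes $K$ copies of $x$. A phase has length $\Lambda=4KN+4\ell$.

The universe is $\mathbb Z_{2\Lambda}\times\B$, so $n=4\Lambda=O(\log^4m)$. A \emph{legal stream} is obtained from a prefix $\omega$ of a legal string, of length at most $m$, by replacing each bit $\omega_t$ with the item $(t\bmod2\Lambda,\ \omega_t)$. We call the first coordinate of an item its \emph{tag}.

Each bit in the first three parts of a phase is \emph{written} there and \emph{echoed} once, fewer than $2\Lambda$ positions later. Hint bits are echoed in the same phase, and record bits in the next one. This pairs each writing tag $i$ with an echoing tag $i'$. Call a bit \emph{open} if it has been written but not yet echoed, and regard $\rho_0$ as open at the start.

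If $z$ is the frequency vector of a legal stream, then $z_{(i,1)}-z_{(i',1)}$ equals the open bit with tag $i$, or $0$ if there is none. Thus $z$ determines the length of the stream and all its open bits. At the end of phase $j$, the open bits are exactly $\rho_j$.

\begin{definition}
The relation $P$ has answers exactly on the frequency vectors $z$ of legal streams. If $\|z\|_1=j\Lambda$ for an integer $j$, the answer is $\ip(\rho_j)$. Otherwise both bits are valid answers.
\end{definition}

\begin{claim}\label{clm:legal}
The admissible insertion-only streams for $P$ are exactly the legal streams.
\end{claim}
\begin{proof}
Legal streams are admissible by definition. For the converse we use induction on the length. Let $\sigma$ be legal, and suppose that $\sigma a$ has the same frequency vector as a legal stream $\tau$. Comparing the number of items with each tag shows that $a$ has the correct tag.

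If $a$ is at an echoing position, the difference for its pair of tags is $0$ in $\tau$. So $a$ repeats the open bit, and $\sigma a$ is legal.

If $a$ is at a writing position of phase $j$, then $\sigma a$ and $\tau$ have the same open bits. These consist of $\rho_{j-1}$ and all of phase $j$ so far. Any legal completion of this phase for $\tau$ is therefore also one for $\sigma a$.
\end{proof}

A deterministic algorithm can recognize the record bits by their tags and store the latest record in $2\ell$ bits. This proves part 3 of Theorem \ref{thm:freq}.

\subsection{A Neural Solution}

The network tries random directions until one has a large inner product with $x$, and then measures $y$ in that direction. A similar use of a margin appears in the rounding of vector colorings \cite{KMS98}. It lets the network remember only the index of a direction while erring extremely rarely.

\paragraph{Network description.} Draw independent uniform vectors $r_1,\dots,r_K\in\{\pm1\}^N$, and write $\hat x=((-1)^{x_p})_{p\le N}$. The register holds an accumulator in $[-N,N]$, an index $i^*\in\{0,\dots,K\}$, and the output bit. In the first two parts of each phase, the network acts as follows.
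\begin{enumerate}
\item During the $i$th copy of $x$, it accumulates $\langle r_i,\hat x\rangle$. If the result is at least $\sqrt N/2$ and $i^*=0$, it sets $i^*=i$.
\item During the $i$th copy of $y$, it accumulates $\langle r_i,\hat y\rangle$. If the result is negative and $i=i^*$, it toggles the output.
\end{enumerate}
The accumulator is cleared after each copy, and $i^*$ is cleared after each phase.

\paragraph{Space and time complexity.} Given $r_1,\dots,r_K$, an item determines the part of the phase, the copy number $i$, whether a copy or phase is ending, and the sign to be added. These $O(\log\ell)$ bits are computed by OR gates with $0/1$ weights from the input neurons. The random vectors appear only in these weights.

Keep the accumulator in two's complement. Incrementing, decrementing and comparing numbers of $O(\log\ell)$ bits take $O(\log\ell)$ gates and constant depth. By Lemma \ref{lem:compile}, the network has $O(\log\log m)$ non-input neurons and constant persistence time.

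\paragraph{Correctness.} Fix a hint $(x,y)$ and let $Z_i=\langle r_i,\hat x\rangle$. We have $\E Z_i^2=N$ and $\E Z_i^4\le3N^2$. The Paley--Zygmund inequality and symmetry give $\Pr[Z_i\ge\sqrt N/2]\ge3/32$. So the probability that no index is chosen is at most $(29/32)^K\le e^{-\ell}$.

If $x=y$, the output is not toggled. If $g(x,y)=1$, then
\[
\langle r_i,\hat y\rangle=-Z_i+2\sum_{p:\,x_p=y_p}r_{i,p}\hat x_p .
\]
By Hoeffding's inequality, the last sum reaches $\sqrt N/4$ with probability at most $\exp(-N/(32G))=e^{-\ell}$. If an index is chosen and none of the $K$ sums reaches this value, the output is toggled.

Each phase is thus misread with probability at most $(K+1)e^{-\ell}$. There are at most $m/\Lambda$ complete phases, so some answer is wrong with probability at most $me^{-\ell}\le1/m$. With Claim \ref{clm:legal}, this proves part 1.

\subsection{The Streaming Lower Bound}

Fix an algorithm with $Q\le m^{1/16}$ states, and consider streams of $L=\lfloor m/\Lambda\rfloor$ phases. For a fixed sequence of hints we compare two experiments.
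\begin{itemize}
\item In the \emph{real} experiment, the records $\rho_1,\dots,\rho_L$ are independent, and $\rho_j$ is uniform subject to $\ip(\rho_j)=\bigoplus_{i\le j}g(x_i,y_i)$. The stream is always legal.
\item In the \emph{ideal} experiment, these records are independent and uniform. The stream has the layout \eqref{eq:phase}, but it need not be legal.
\end{itemize}
We use two classical facts.

\begin{fact}[Lindsey's lemma, see \cite{CG88}]\label{fc:lindsey}
For all $\alpha,\beta:\B^\ell\to[0,1]$ and independent uniform $u,v$, we have $|\E[\alpha(u)\beta(v)(-1)^{\langle u,v\rangle}]|\le2^{-\ell/2}$.
\end{fact}

\begin{fact}[Kleitman \cite{Kle66}]\label{fc:kleitman}
If $2t<N$, a subset of $\B^N$ of Hamming diameter at most $2t$ has at most $\sum_{i\le t}\binom Ni$ elements.
\end{fact}

\paragraph{(1) The records do not help.}

\begin{claim}\label{clm:hybrid}
For every sequence of hints, the probabilities of output $1$ in the two experiments differ by at most $4LQ^32^{-\ell/2}=o(1)$.
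\end{claim}
\begin{proof}
We change the distribution of one record at a time. Fix all records except $\rho_j=uv$, and let $\phi(u,v)$ be the probability of output $1$. The stream splits into at most four intervals that depend alternately on $u$ alone and on $v$ alone. Summing over the states at the cuts writes $\phi$ as a sum of at most $Q^3$ products $\alpha(u)\beta(v)$ with factors in $[0,1]$.

Let $\chi=(-1)^{\langle u,v\rangle}$. For uniform $u,v$, we have $\E\chi=2^{-\ell}$, and Fact \ref{fc:lindsey} gives $|\E[\phi\chi]|\le Q^32^{-\ell/2}$. Therefore
\[
\big|\E[\phi\mid\chi=\pm1]-\E\phi\big|=\frac{|\E[\phi\chi]-\E\phi\,\E\chi|}{1\pm\E\chi}\le4Q^32^{-\ell/2}.
\]
Sum over the $L$ records. The total is $o(1)$ because $L\le m$ and $2^{-\ell/2}\le m^{-2}$.
\end{proof}

\paragraph{(2) The ideal experiment is a small Markov chain.} A record is read in two consecutive phases, so the algorithm's states alone need not form a Markov chain. Remembering two earlier states repairs this.

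Let $p_{j,0},\dots,p_{j,6}$ be the states at the boundaries of the six parts of phase $j$, so that $p_{j+1,0}=p_{j,6}$. Call $(p_{j,1},\dots,p_{j,6})$ the \emph{path} of the phase, and put $\theta_j=(p_{j,2},p_{j,3},p_{j,6})$. Let $\theta_0$ consist of two fixed dummy states followed by the initial state.

\begin{claim}\label{clm:markov}
There are functions $\alpha_{j,\theta,\pi},\beta_{j,\theta,\pi}:\B^N\to[0,1]$, depending only on the algorithm, with the following property. In the ideal experiment with any fixed hints, given the boundary states of all earlier phases, phase $j$ has path $\pi$ with probability
\[
\alpha_{j,\theta_{j-1},\pi}(x_j)\,\beta_{j,\theta_{j-1},\pi}(y_j).
\]
\end{claim}
\begin{proof}
Let $A_j^\rho$ and $B_j^\rho$ be the transition matrices for reading $\rho$ as the third and as the fourth part of phase $j$. For uniform $\rho$, define
\[
\bar A_j=\E_\rho A_j^\rho,\qquad
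\bar B_{j+1}^{\,q,q'}=\frac{\E_\rho\big[A_j^\rho(q,q')\,B_{j+1}^\rho\big]}{\bar A_j(q,q')}.
\]
If the denominator vanishes, take any stochastic matrix. For the first phase, put $\bar B_1^{\,q,q'}=B_1^{\rho_0}$. All these matrices are stochastic and do not depend on the hints.

Given the records and the initial state, the probability of a sequence of boundary states is a product of one matrix entry per part. The records are independent, and for $j<L$ the record $\rho_j$ occurs in exactly two factors. Averaging over it replaces these factors by
\[
\bar A_j(p_{j,2},p_{j,3})\cdot\bar B_{j+1}^{\,p_{j,2},p_{j,3}}(p_{j+1,3},p_{j+1,4}).
\]
For $j=L$ only the first factor is present.

Hence, given the earlier boundary states, phase $j$ consists of six steps by stochastic matrices that are determined by $j$, $\theta_{j-1}$ and the hint. The first and last matrices depend on the hint only through $x_j$, and their entries give $\alpha$. The other four do not depend on $x_j$, and their entries give $\beta$.
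\end{proof}

In particular, $(\theta_j)$ is a Markov chain on $Q^3$ values, and its $j$th transition matrix depends only on $j$ and the $j$th hint.

\paragraph{(3) Every state confuses two hints.}

\begin{claim}\label{clm:confuse}
For every $j$ and $\theta$, there are hints of values $0$ and $1$ and a path that has probability at least $Q^{-12}$ under each of them, when phase $j$ starts from $\theta$.
\end{claim}
\begin{proof}
We omit $j$ and $\theta$ from the notation. Assign to each $x$ a most likely path under the hint $(x,x)$. There are $Q^6$ paths, so some path $\pi$ is assigned to a set $X$ of density at least $Q^{-6}>e^{-\ell}$. For $x\in X$ we have $\alpha_\pi(x)\beta_\pi(x)\ge Q^{-6}$, so each factor is at least $Q^{-6}$.

The number $N-G$ is even. By Fact \ref{fc:kleitman} and Hoeffding's inequality, a set of diameter at most $N-G$ has density at most $\exp(-G^2/(2N))=e^{-\ell}$. So some $x,x'\in X$ agree in fewer than $G$ positions. The hint $(x,x)$ has value $0$. The hint $(x',x)$ has value $1$, and it gives $\pi$ probability $\alpha_\pi(x')\beta_\pi(x)\ge Q^{-12}$.
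\end{proof}

\paragraph{(4) The confusion accumulates.} We now select two hints for each phase, one of each value. Independent fair bits $c_1,\dots,c_L$ decide which is used, so the correct final answer in the real experiment is $c_1\oplus\dots\oplus c_L$. In the ideal experiment, define the row vector
\[
\Delta_j(\theta)=\E\big[(-1)^{c_1+\dots+c_j}\,\mathbf 1\{\theta_j=\theta\}\big].
\]
Then $\|\Delta_0\|_1=1$, and $\Delta_j$ depends only on the hints selected for the first $j$ phases.

Suppose that the hints of the first $j-1$ phases have been selected. Let $\theta^*$ maximize $|\Delta_{j-1}(\theta)|$, and select the two hints that Claim \ref{clm:confuse} gives for $j$ and $\theta^*$. This selection uses the description of the algorithm, but not the outcomes of its coins.

If $M^0$ and $M^1$ are the transition matrices of the chain under the two hints, then
\[
\Delta_j=\Delta_{j-1}\cdot\tfrac12(M^0-M^1).
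\]
Every row of $\frac12(M^0-M^1)$ has $\ell_1$ norm at most $1$. Row $\theta^*$ has norm at most $1-Q^{-12}$, because the two distributions share at least $Q^{-12}$ of their mass. Since $|\Delta_{j-1}(\theta^*)|\ge Q^{-3}\|\Delta_{j-1}\|_1$, we get
\[
\|\Delta_j\|_1\le(1-Q^{-15})\|\Delta_{j-1}\|_1 .
\]
As $L=\Omega(m/\log^4m)$ and $Q^{15}\le m^{15/16}$, it follows that $\|\Delta_L\|_1\le\exp(-LQ^{-15})=o(1)$.

The output is a randomized function of $\theta_L$. In the ideal experiment it therefore equals $c_1\oplus\dots\oplus c_L$ with probability at most $\frac12+\frac12\|\Delta_L\|_1$. By Claim \ref{clm:hybrid}, the success probability in the real experiment is at most $\frac12+o(1)$.

Every stream of the real experiment is admissible. Hence, for large $m$, the algorithm succeeds with probability less than $2/3$ on some fixed admissible stream. This proves part 2 and completes the proof of Theorem \ref{thm:freq}.

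\end{document}
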